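# Label-Imbalanced Classification beyond the Proportional Regime: The Balanced Error of Cost-Sensitive SVM at Any Imbalance

Claude

*Autonomous unpublished manuscript*

## Abstract

Kini, Paraskevas, Oymak and Thrampoulidis computed the limiting balanced error of the cost-sensitive SVM (CS-SVM) on an isotropic Gaussian mixture. Their theorem fixes the class prior, the signal strength, the margin ratio and the ratio of dimension to sample size, and it stays strictly away from the separability threshold. We remove all of these conditions. For every dimension, pair of means and pair of class sizes $n_+\le n_-$, their formula predicts both class-conditional errors on separable samples with expected error at most $C/\sqrt{n_+}$, simultaneously for all margin ratios. The constant $C$ is absolute, and the rate is optimal for every $(n_+,n_-)$. The result follows from a sub-Gaussian concentration bound, which we prove by comparing the law of the support vectors across problems with different class sizes and signal strengths. It yields exact limits for rare minorities and a rule for tuning the margin ratio without validation data.

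## 1 Introduction

### 1.1 Motivation

When one class is rare, the max-margin classifier tends to misclassify it. CS-SVM counters this by requiring a margin that is $\delta$ times larger on the minority class. Theorem 1 of [KPOT21] describes the effect exactly when the minority size $n_+$, the majority size $n_-$ and the dimension $d$ grow in fixed proportions and the geometry of the means is fixed.

Severe imbalance lies outside that regime. If $n_-/n_+\to\infty$, the three sizes need not be comparable, and the signal may have to grow for learning to be possible. The margin may then diverge, while the errors still depend on the position of the boundary at scale one. A leading-order approximation of the margin says nothing about them. This raises two questions.

*For which class sizes, dimensions and signal strengths is the sharp formula valid? How accurate is it?*

### 1.2 Contributions

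• **The formula at any imbalance:** Theorem 1 bounds the error of the formula by $C/\sqrt{n_+}$, with no condition on $n_-$, $d$, the means, $\delta$, or the distance to the separability threshold.

• **Concentration and separability:** Theorem 2 gives sub-Gaussian tails for the statistics that determine the errors. The effective sample size is the number of minority support vectors. The theorem also locates the separability threshold.

• **Optimality:** No deterministic prediction has a better worst-case rate, for any $(n_+,n_-)$. Thus $n_+\to\infty$ is necessary and sufficient for uniform validity. We also show that no such bound holds over arbitrary covariances.

• **Rare minorities and tuning:** We compute the optimally tuned error when $n_-/n_+\to\infty$ and find a transition at $n_-\asymp\sqrt{dn_+}$. We give a data-driven $\delta$ whose excess balanced error is $O(n_+^{-1/2})$ in all regimes.

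### 1.3 Connections to related literature

**Proportional asymptotics:** Sharp formulas for max-margin classifiers appear in [MRSY19, DKT19, KA20, KPOT21]. Later work treats mixtures with general covariances [LSG+21, ABG+24] and non-Gaussian features [MRSS23]. Those models are broader than ours, but their asymptotics keep the class proportions and $d/n$ of constant order.

**Severe imbalance:** The closest work is by Lyu, Zhou and Zhong [LZZ25]. Besides the proportional regime, they study a regime in which the prior, the signal and $n$ are powers of $d$. There they identify phases in which the errors vanish or are no better than chance. Our formula holds under all scalings, including the boundaries between those phases. When $d$ is much larger than $n$, every example is a support vector and closed forms are available [HMN05, NYA17, WT20, MC25]. We do not require this.

**Proof techniques:** We use the convex Gaussian min-max theorem (CGMT) [Gor85, TOH15] only for the value of the margin. Its usual deviation argument loses a square root in passing from values to optimizers (see, e.g., [MM18]), and we cannot afford that loss when the margin diverges. We instead sum over possible support sets, as Rényi and Sulanke [RS63] did for the edges of a random polygon. Lemma 2, which relates support counts to violation probabilities by varying the sample size, is a version of an argument of Campi and Garatti [CG23]. The new step is to shift the supporting hyperplanes while changing the class sizes and the signal strength.

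## 2 Problem setup

### 2.1 Data model

The index sets $I_+,I_-$ have sizes $1\le n_+\le n_-$, and $n=n_++n_-$. For $y\in\{+,-\}$ and $i\in I_y$,
$$x_i=\mu_y+yz_i,\qquad z_i\sim\mathcal N(0,I_d)\ \text{ independent}.$$
Put $\mu=\mu_+-\mu_-$ and $s=\|\mu\|$. This is the model of Theorem 1 in [KPOT21], conditioned on the labels. Let $\mathcal E$ be the event that the two classes are strictly separated by an affine hyperplane.

### 2.2 Balanced error

For the rule $\mathrm{sign}(w^Tx+b)$, let $\mathcal R_y$ be the probability of misclassifying a fresh example of class $y$. The balanced error is $\mathcal R_{\rm bal}=(\mathcal R_++\mathcal R_-)/2$.

**Notation.** $G$ is standard normal, with density $\varphi$, distribution function $\Phi$ and tail $Q=1-\Phi$. We write
$$f_1(t)=\mathbb E(t-G)_+,\qquad f_2(t)=\mathbb E(t-G)_+^2,\qquad m(t)=f_1(t)/\Phi(t).$$
The letters $c,C$ denote positive absolute constants that may change from line to line.

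## 3 Algorithm

On $\mathcal E$, CS-SVM with margin ratio $\delta>0$ solves
$$\min_{w,b}\|w\|\quad\text{subject to}\quad w^Tx_i+b\ge\delta\ \ (i\in I_+),\qquad w^Tx_i+b\le-1\ \ (i\in I_-).$$
We use its description by convex hulls [BB00]. Let $\Lambda$ be the set of $\lambda\in\mathbb R^n_{\ge0}$ whose entries sum to one on each class. Let $v$ be the shortest vector of the form $\mu+\sum_i\lambda_iz_i$ with $\lambda\in\Lambda$. Then $r=\|v\|$ is the distance between the two class hulls, and $\mathcal E=\{r>0\}$. On $\mathcal E$ define
$$u=v/r,\qquad t_y=\min_{i\in I_y}z_i^Tu,\qquad\zeta=\mu^Tu.$$

By minimax duality, $u$ maximizes the gap between the projected classes, and that gap is $r=t_++t_-+\zeta$. Hence $w=(1+\delta)u/r$. The boundary divides the gap in the proportions $\theta_+=\delta/(1+\delta)$ and $\theta_-=1/(1+\delta)$, as in Lemma 1 of [KPOT21]. Therefore
$$\mathcal R_y(\delta)=\Phi(t_y-\theta_yr).\tag{1}$$
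We extend (1) to $\delta\in[0,\infty]$ by continuity.

## 4 Label-imbalanced classification

### 4.1 Sharp formulas for CS-SVM

For $M>0$, let $\tau_y(M)$ solve $n_yf_1(\tau_y)=M$. Let $\bar M$ be the solution of
$$n_+f_2(\tau_+(M))+n_-f_2(\tau_-(M))+\frac{s^2M^2}{d}=d.\tag{2}$$
It exists and is unique because the left side increases from $0$ to $\infty$. Define
$$\bar t_y=\tau_y(\bar M),\qquad\bar\zeta=\frac{s^2\bar M}d,\qquad\bar r=\bar t_++\bar t_-+\bar\zeta,$$
$$\overline{\mathcal R}_y(\delta)=\Phi\big(\bar t_y-\theta_y\max\{\bar r,0\}\big).\tag{3}$$

**Theorem 1 (Balanced error of CS-SVM at any imbalance).** *For all $d\ge1$, all $1\le n_+\le n_-$ and all $\mu_\pm\in\mathbb R^d$,*
$$\mathbb E\Big[\mathbb 1_{\mathcal E}\ \sup_{\delta}\ \max_{y}\big|\mathcal R_y(\delta)-\overline{\mathcal R}_y(\delta)\big|\Big]\le\frac C{\sqrt{n_+}}.$$
*In particular, the same bound holds for the balanced error.*

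Formula (3) is that of [KPOT21] with $\pi=n_+/n$ and $\gamma=d/n$. To see this, translate the means to $\pm\mu/2$, which does not affect the errors. In their variables $(q,\rho,b)$, set
$$\tau_+=(\delta-b)/q-s\rho/2,\qquad\tau_-=(1+b)/q-s\rho/2.$$
Their function $\eta_\delta$ becomes $n^{-1}[\sum_yn_yf_2(\tau_y)-d(1-\rho^2)]$. Stationarity in $b$ makes $n_yf_1(\tau_y)$ equal to a common value $M$. Stationarity in $\rho$ gives $\rho=sM/d$. The equation $\eta_\delta=0$ is then (2), and $(1+\delta)/q=\bar r$. Their theorem follows by letting $n_+/n\to\pi$.

Theorem 1 rests on a finer statement. Put
$$\bar k=n_+\Phi(\bar t_+),\qquad\epsilon_0=\min\{1,m(\bar t_+)\}.$$
Here $\bar k$ is the predicted number of minority support vectors.

**Theorem 2 (Concentration and separability).** *For all parameters as in Theorem 1 and all $0<\epsilon\le\epsilon_0$:*

*(a)* $\ \mathbb P\big(\mathcal E,\ \max\{|t_+-\bar t_+|,|t_--\bar t_-|,|\zeta-\bar\zeta|\}>\epsilon\big)\le Ce^{-c\bar k\epsilon^2}$.

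*(b) If $\bar r\ge\epsilon$, then $\mathbb P(\mathcal E^c)\le Ce^{-c\bar k\epsilon^2}$. If $\bar r\le-\epsilon$, then $\mathbb P(\mathcal E)\le Ce^{-c\bar k\epsilon^2}$.*

The accuracy in (a) is additive even when $\bar t_\pm$ and $\bar\zeta$ diverge. By (1), it controls $Q^{-1}(\mathcal R_y(\delta))$ to within $4\epsilon$ for all $\delta$. It is therefore informative for errors far below $n_+^{-1/2}$.

### 4.2 Limits of the theory

**Proposition 1 (The rate is optimal).** *For every $1\le n_+\le n_-$ there are $d,\mu_\pm,\delta$ such that*
$$\inf_{\alpha\in\mathbb R}\mathbb E\big[\mathbb 1_{\mathcal E}|\mathcal R_{\rm bal}(\delta)-\alpha|\big]\ge c/\sqrt{n_+}.$$

**Proposition 2 (Some condition on the covariance is necessary).** *For all large even $N$ there is a Gaussian mixture with a common covariance $\Sigma\succ0$ such that, with $n_\pm=N$,*
$$\inf_{\alpha\in\mathbb R}\mathbb E\big[\mathbb 1_{\mathcal E}|\mathcal R_{\rm bal}(1)-\alpha|\big]\ge c.$$

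### 4.3 Rare minorities

**Corollary 1.** *Suppose that $n_+$, $n_-/n_+$ and $d/n_+$ tend to infinity, and that*
$$s^2\sqrt{n_+/d}\to a\in(0,\infty),\qquad\sqrt{dn_+}/n_-\to\beta\in[0,\infty].$$
*Let $d_\star=2n_+\log(n_-/n_+)$. If $\limsup d/d_\star<1$, then $\mathbb P(\mathcal E)\to0$. If $\liminf d/d_\star>1$, then $\mathbb P(\mathcal E)\to1$ and*
$$\inf_\delta\mathcal R_{\rm bal}(\delta)\xrightarrow{P}\frac{Q(\omega)+Q(a-\omega)}2,\qquad\omega=\max\{a/2,\,-f_1^{-1}(\beta)\}.$$

Tuning thus attains $Q(a/2)$ exactly when $\beta\ge f_1(-a/2)$. Beyond that point, more majority data hurt. When $n_-\gg\sqrt{dn_+}$, the limit is $1/2$. The signal scaling here is the boundary between the moderate-signal and low-signal phases of [LZZ25]. The threshold $d_\star$ has the form familiar from sparse recovery [DT09].

### 4.4 Data-driven $\delta$-tuning

The prediction depends on the means only through $s$. With $\bar x_\pm$ the class averages, set
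$$\hat s^2=\max\big\{0,\ \|\bar x_+-\bar x_-\|^2-d/n_+-d/n_-\big\}.$$
Let $\widehat{\mathcal R}_y$ be (3) computed with $\hat s$, and let $\hat\delta\in[0,\infty]$ minimize $\widehat{\mathcal R}_++\widehat{\mathcal R}_-$.

**Corollary 2.** *Theorem 1 holds with $\widehat{\mathcal R}_y$ in place of $\overline{\mathcal R}_y$. Consequently,*
$$\mathbb E\Big[\mathbb 1_{\mathcal E}\big(\mathcal R_{\rm bal}(\hat\delta)-\inf_\delta\mathcal R_{\rm bal}(\delta)\big)\Big]\le C/\sqrt{n_+}.$$

## 5 Future Work

Our results concern two classes with isotropic noise. Proposition 2 leaves open a version whose constant depends only on the condition number of $\Sigma$. It would also be useful to treat the group-sensitive SVM with groups of arbitrary sizes. There the margins affect the direction of the classifier, so Lemma 1 below does not apply as stated.

## References

[ABG+24] D. Akhtiamov, D. Bosch, R. Ghane, K. N. Varma, B. Hassibi. A novel Gaussian min-max theorem and its applications. arXiv:2402.07356.

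[BB00] K. Bennett, E. Bredensteiner. Duality and geometry in SVM classifiers. *ICML*, 2000.

[CG23] M. Campi, S. Garatti. Compression, generalization and learning. *JMLR* 24, 2023.

[DKT19] Z. Deng, A. Kammoun, C. Thrampoulidis. A model of double descent for high-dimensional binary linear classification. arXiv:1911.05822.

[DT09] D. Donoho, J. Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. *J. Amer. Math. Soc.* 22, 2009.

[Gor85] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50, 1985.

[HMN05] P. Hall, J. S. Marron, A. Neeman. Geometric representation of high dimension, low sample size data. *JRSS B* 67, 2005.

[KA20] A. Kammoun, M.-S. Alouini. On the precise error analysis of support vector machines. arXiv:2003.12972.

[KPOT21] G. R. Kini, O. Paraskevas, S. Oymak, C. Thrampoulidis. Label-imbalanced and group-sensitive classification under overparameterization. Version of March 2, 2021.

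[LSG+21] B. Loureiro, G. Sicuro, C. Gerbelot, A. Pacco, F. Krzakala, L. Zdeborová. Learning Gaussian mixtures with generalised linear models. arXiv:2106.03791.

[LZZ25] J. Lyu, K. Zhou, Y. Zhong. A statistical theory of overfitting for imbalanced classification. arXiv:2502.11323.

[MC25] E. Mor, Y. Carmon. An analytical model for overparameterized learning under class imbalance. *TMLR*, 2025.

[MM18] L. Miolane, A. Montanari. The distribution of the Lasso. arXiv:1811.01212.

[MRSS23] A. Montanari, F. Ruan, B. Saeed, Y. Sohn. Universality of max-margin classifiers. arXiv:2310.00176.

[MRSY19] A. Montanari, F. Ruan, Y. Sohn, J. Yan. The generalization error of max-margin linear classifiers. arXiv:1911.01544.

[NYA17] Y. Nakayama, K. Yata, M. Aoshima. Support vector machine and its bias correction in high-dimension, low-sample-size settings. *J. Statist. Plann. Inference* 191, 2017.

[RS63] A. Rényi, R. Sulanke. Über die konvexe Hülle von $n$ zufällig gewählten Punkten. *Z. Wahrsch. Verw. Gebiete* 2, 1963.

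[TOH15] C. Thrampoulidis, S. Oymak, B. Hassibi. Regularized linear regression: A precise analysis of the estimation error. *COLT*, 2015.

[WT20] K. Wang, C. Thrampoulidis. Binary classification of Gaussian mixtures: Abundance of support vectors, benign overfitting and regularization. arXiv:2011.09148.

## A Preliminaries

We use the identities
$$f_1'=\Phi,\quad f_2'=2f_1,\quad f_1=t\Phi+\varphi,\quad f_2=\Phi+tf_1,\quad f_1(-t)=f_1(t)-t.$$
As iterated integrals of $\varphi$, the functions $\Phi,f_1,f_2$ are log-concave. So $m$ is nondecreasing, and $m(0)=\sqrt{2/\pi}$. Log-concavity and Cauchy–Schwarz give
$$f_1^2\le\Phi f_2\le2f_1^2,\qquad m(t)-t=\frac{\varphi(t)}{\Phi(t)}\le\frac1{m(t)}\le2m(t)-t.\tag{4}$$
In particular, $|t|\le1/m(t)\le|t|+2$ for $t\le0$. Integrating $\varphi/\Phi$ yields
$$\Phi(t+x)\le e^{x/m(t)}\Phi(t)\ \ (x\ge0),\qquad\Phi(t+x)\ge e^{x/m(t)-3}\Phi(t)\ \ (0\le x\le1).\tag{5}$$

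Since $\tau_-(M)\le\tau_+(M)$, the quantity $n_y\Phi(\tau_y)=M/m(\tau_y)$ is smallest for $y=+$. Put $\Psi=\sum_yn_yf_2(\bar t_y)$ and $\rho=s\bar M/d$. From (2), (4) and $\epsilon_0\le m(\bar t_+)=\bar M/\bar k$,
$$\Psi=d(1-\rho^2),\qquad\bar\zeta=s\rho,\qquad\bar k\epsilon_0^2\le\bar M\epsilon_0\le\frac{\bar M^2}{\bar k}\le\Psi\le\frac{4\bar M^2}{\bar k}.\tag{6}$$

The proof of Theorem 2 has two parts. Appendices B and C show that one of $t_+,t_-,\zeta$ is unlikely to be too high while another is too low. Appendix D shows that their sum is close to $\bar r$.

## B The law of the support vectors

On $\mathcal E$, let $k_y$ be the number of indices that attain the minimum defining $t_y$. Write
$$J_n(k,t)=\binom nk\varphi(t)^kQ(t)^{n-k}.$$
In this function and in Lemmas 2–4, $n$ and $k$ refer to a single class. Events involving $t_\pm$ or $\zeta$ are always intersected with $\mathcal E$.

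**Lemma 1.** *(a) Almost surely on $\mathcal E$, $k_++k_-\le d+1$. The law of $(k_\pm,t_\pm,\zeta)$ on $\mathcal E$ is $\prod_y\binom{n_y}{k_y}Q(t_y)^{n_y-k_y}$ times a measure that does not depend on $n_\pm$.*

*(b) If $d\ge3$ and $s>0$, this law has density*
$$p_{n_+,n_-,s}=s^{2-d}\,W(s^2-\zeta^2)\ r^{d+1-k_+-k_-}\,J_{n_+}(k_+,t_+)\,J_{n_-}(k_-,t_-)\tag{7}$$
*on $\{|\zeta|<s,\ r=t_++t_-+\zeta>0\}$. The function $W$ depends only on $(d,k_+,k_-)$, and $x\mapsto e^{x\min(k_+,k_-)/2}W(x)$ is nondecreasing. If $s=0$, then $\zeta=0$ and (7) holds with a constant in place of $s^{2-d}W$.*

*Proof.* (a) Take nonempty sets $S_y\subseteq I_y$ of sizes $k_y$, with $k=k_++k_-\le d+1$. Put $S=S_+\cup S_-$. Let $v_S$ be the shortest vector $\mu+\sum_{i\in S}\lambda_iz_i$ whose real weights sum to one on each $S_y$. Almost surely the weights are unique and $v_S\ne0$. Put $u_S=v_S/\|v_S\|$. The products $z_i^Tu_S$, $i\in S_y$, have a common value $t_{y,S}$. Consider two conditions:

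1. All the weights are positive.
2. $z_i^Tu_S>t_{y,S}$ for all $y$ and all $i\in I_y\setminus S_y$.

If both hold, the optimality conditions give $v=v_S$, and $S$ is the set of minimizing indices.

Conversely, on $\mathcal E$ take an optimal $\lambda\in\Lambda$ with minimal support $S$. Minimality makes the within-class differences span a space of dimension $k-2$. That space is orthogonal to $v\neq0$, so $k\le d+1$. Condition 1 holds, and Condition 2 holds with weak inequalities. Equality has probability zero, because the points outside $S$ are independent of those in $S$.

Given the points in $S$, Condition 2 has probability $\prod_yQ(t_{y,S})^{n_y-k_y}$. Summing over $S$ proves (a).

(b) Fix $S$ and drop it from the notation. Let $\bar z_y$ be the average over $S_y$, and let $\varsigma^2=1/k_++1/k_-$. The following three objects are independent:

- $a=\mu+\bar z_++\bar z_-\sim\mathcal N(\mu,\varsigma^2I)$;
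- $a'=k_+\bar z_+-k_-\bar z_-\sim\mathcal N(0,kI)$;
- the standard Gaussian $d\times(k-2)$ matrix $B$ of orthonormal within-class contrasts of the $z_i$.

Let $a_\parallel$ be the projection of $a$ on the range of $B$. Then $v=a-a_\parallel$. Condition 1 depends only on $(a_\parallel,B)$ and is invariant under orthogonal maps of $\mathbb R^d$.

First take the reference law $a\sim\mathcal N(0,\varsigma^2I)$. Under it, $r\sim\varsigma\chi_{d-k+2}$ is independent of $(u,a_\parallel,B)$, and $u$ is uniform on the sphere. Thus $\zeta$ has density $c_d\,s^{2-d}(s^2-\zeta^2)^{(d-3)/2}$. The likelihood ratio of the true law is
$$\exp\{(r\zeta+\mu^Ta_\parallel-s^2/2)/\varsigma^2\}.$$
Given $u$, the reference law of $(a_\parallel,B)$ is invariant under orthogonal maps of $u^\perp$. Hence
$$\mathbb E\big[\mathbb 1_{\text{Cond. 1}}\,e^{\mu^Ta_\parallel/\varsigma^2}\,\big|\,u\big]=\mathbb E\big[\mathbb 1_{\text{Cond. 1}}\cosh(\mu^Ta_\parallel/\varsigma^2)\,\big|\,u\big]=H(s^2-\zeta^2),$$
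where $H$ is nondecreasing and depends only on $(d,k_+,k_-)$.

Finally, $t_++t_-=r-\zeta$, and $k_+t_+-k_-t_-=u^Ta'\sim\mathcal N(0,k)$ is independent of $(a,B)$. The exponents combine through
$$\frac{r^2-2r\zeta+s^2}{\varsigma^2}+\frac{(k_+t_+-k_-t_-)^2}k=k_+t_+^2+k_-t_-^2+\frac{s^2-\zeta^2}{\varsigma^2}.$$
This gives (7) with $W(x)\propto x^{(d-3)/2}e^{-x/(2\varsigma^2)}H(x)$. The monotonicity claim follows from $\varsigma^{-2}\le\min(k_+,k_-)$. ∎

We never compute $W$. We use only that (7) has total mass at most one for every $(n_+,n_-,s)$.

**Comparison principle.** Let $p'$ be a mixture of these densities and let $T$ be a translation of $(t_+,t_-,\zeta)$. If $p'\circ T\ge e^Xp$ on a set $A$, then $\mathbb P(A)\le e^{-X}$. When only $n_\pm$ change and $T$ is the identity, Lemma 1(a) gives the same conclusion for all $d$ and $s$.

**Lemma 2 (Support counts).** *For all $d$ and $s$, each class $y$, $0<\beta\le1$ and $\kappa>0$,*
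$$\mathbb P\big(|k_y-n_y\Phi(t_y)|>\beta\max\{\kappa,n_y\Phi(t_y)\}\big)\le Ce^{-\beta^2\kappa/8}.$$

*Proof.* Drop $y$ and the argument $t$. Put $K=\max\{\kappa,n\Phi\}$ and $j=\lfloor\beta n/2\rfloor$. On the event, $\beta K<n$. For integers $\nu>k$ we have $J_\nu/J_{\nu-1}=\nu Q/(\nu-k)$. The inequality $\log x\ge1-1/x$ gives
$$\frac{k-\nu\Phi}{\nu Q}\le\log\frac{J_\nu}{J_{\nu-1}}\le\frac{k-\nu\Phi}{\nu-k}.\tag{8}$$

If $k>n\Phi+\beta K$, the left side is at least $\beta K/(4n)$ for $n<\nu\le n+j$. If $k<n\Phi-\beta K$, then for $n-j<\nu\le n$ we have $\nu>k$, and the right side is at most $-\beta K/(2n)$. In these two cases, respectively,
$$\log(J_{n\pm j}/J_n)\ge\frac{j\beta K}{4n}\ge\frac{\beta^2\kappa}8-1.$$
Apply the comparison principle to each case. ∎

## C Exchanging margin between coordinates

### C.1 Moving one coordinate

The next three lemmas estimate the change in log-density when one coordinate is shifted and the corresponding parameter is adjusted. The rate of change is about $n_yf_1(t_y)$ for $t_y$, and about $d\zeta/s^2$ for $\zeta$. At the predicted point, all three rates equal $\bar M$. We will use
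$$-\partial_t\log J_n(k,t)=kt+(n-k)\frac{\varphi(t)}{Q(t)}=nf_1(t)+(n\Phi(t)-k)\,m(-t).\tag{9}$$

**Lemma 3 (Raising $t$).** *Fix $n$, $\tau\in\mathbb R$ and $0<\eta\le\beta$. There is a random integer $\nu$ such that, whenever $t\le\tau-5\beta$ and $n\Phi(t)-\beta n\le k\le n$,*
$$\mathbb EJ_\nu(k,t+\eta)\ge e^{-\eta nf_1(\tau)}J_n(k,t).$$

*Proof.* Put $t_0=\tau-4\beta$ and $A=\max\{-t_0,0\}$. For $0\le x\le\eta$ let $t'=t+x\le t_0$, $q=e^{-Ax}$ and $\nu\sim\mathrm{Bin}(n,q)$. Then
$$\mathbb EJ_\nu(k,t')=\binom nk(q\varphi(t'))^k(1-q\Phi(t'))^{n-k}.$$
The negative of its logarithmic derivative in $x$ is
$$k(t'+A)+(n-k)\frac{q\,(\varphi(t')-A\Phi(t'))}{1-q\Phi(t')}.\tag{10}$$
By hypothesis, $n-k\le n(Q(t')+2\beta)$.

If $t'\le0$, then $t'\le-A$, so the first term is nonpositive. Also $1-q\Phi(t')\ge Q(t')\ge1/2$, and
$$0\le\varphi(t')-A\Phi(t')=\mathbb E[(-A-G)\mathbb 1_{G<t'}]\le f_1(-A)\le\Phi(-A).$$
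So (10) is at most $n(1+4\beta)f_1(-A)$.

If $t'>0$, then $A=0$, and (9) bounds (10) by $nf_1(t_0)+2\beta n$.

In both cases (10) is at most $nf_1(t_0)+4\beta n\Phi(t_0)$. By convexity this is at most $nf_1(\tau)$. Integrate over $x$. ∎

**Lemma 4 (Lowering $t$).** *Fix $n$, $t_0\in\mathbb R$ and $0<\eta\le\min\{1,m(t_0)\}$. There is a random integer $\nu$ such that, whenever $t\in[t_0,t_0+\eta]$, $k\le n$ and $|k-n\Phi(t)|\le\eta n\Phi(t)$,*
$$\log\frac{\mathbb EJ_\nu(k,t-\eta)}{J_n(k,t)}\ge\eta nf_1(t_0-\eta)-C_1\big(\eta^2n\Phi(t_0)+1\big).$$
*Here $C_1$ is an absolute constant.*

*Proof.* Extend $\log J_\nu$ to real $\nu\ge n$ by linear interpolation. By the arithmetic–geometric mean inequality, $J_\nu$ is at most the corresponding mixture of its two integer neighbours. It therefore suffices to find a real $\nu$.

Identity (9) remains valid for real $\nu$. Applying (8) at $\lceil\nu\rceil$ gives, for noninteger $\nu$,
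$$\nu\,\partial_\nu\log J_\nu\ge(k-\nu\Phi-1)/Q.$$
Put $A=\max\{-t_0,0\}$, so that $A\eta\le1$ by (4). Follow the path $\nu=ne^{Ax}$, $t'=t-x$ for $0\le x\le\eta$. Along it, $|t'-t_0|\le1$ and
$$\frac{d}{dx}\log J_\nu(k,t')\ge\nu f_1(t')+(k-\nu\Phi(t'))\frac{A-f_1(-t')}{Q(t')}-\frac A{Q(t')}.\tag{11}$$

We claim that
$$\frac{A-f_1(-t')}{Q(t')}\qquad\text{and}\qquad\frac d{dx}\log(\nu\Phi(t'))=A-\frac{\varphi(t')}{\Phi(t')}$$
are bounded in absolute value by $C$.

- If $t_0\ge0$, they equal $-m(-t')$ and $-\varphi(t')/\Phi(t')$, with $t'\ge-1$.
- If $t_0<0$, they equal $(t'-t_0-f_1(t'))/Q(t')$ and $t'-t_0-m(t')$, with $t'\le1$.

This proves the claim. Together with (5), it gives
$$|k-\nu\Phi(t')|\le C\eta n\Phi(t)\le C\eta n\Phi(t_0).$$
Moreover, $\nu f_1(t')\ge nf_1(t_0-\eta)$ and $A/Q(t')\le C/\eta$. Integrating (11) completes the proof. ∎

**Lemma 5 (Moving $\zeta$).** *Let $d\ge3$, $s>0$, $x=\pm\eta$ and $s'^2=s^2+2x\zeta_0+x^2$. If $|\zeta|<s$ and $0\le x(\zeta_0-\zeta)\le\eta^2$, then $|\zeta+x|<s'$ and*
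$$\log\frac{s'^{\,2-d}\,W(s'^2-(\zeta+x)^2)}{s^{2-d}\,W(s^2-\zeta^2)}\ge-\frac{d-2}{s^2}\,x\Big(\zeta_0+\frac x2\Big)-\eta^2\min(k_+,k_-).$$

*Proof.* The argument of $W$ increases by $2x(\zeta_0-\zeta)\in[0,2\eta^2]$. Use Lemma 1(b) and $\log(s'^2/s^2)\le s'^2/s^2-1$. ∎

### C.2 One coordinate high and another low

**Lemma 6.** *Let $d\ge3$, $M>0$, $\tau_y=\tau_y(M)$, $\kappa=n_+\Phi(\tau_+)$ and $0<\epsilon\le1$. For each class $y$,*
$$\mathbb P\big(t_y\ge\tau_y+\epsilon,\ t_{-y}\le\tau_{-y}-\epsilon\big)\le Ce^{-c\kappa\epsilon^2}.\tag{12}$$
*If also $s>0$, $\zeta_1\le s^2M/d-\epsilon$ and $L\ge\epsilon$, then*
$$\mathbb P\big(t_y\ge\tau_y+\epsilon,\ \ \zeta_1-L-2(t_y-\tau_y)\le\zeta\le\zeta_1\big)\le C\,\frac L\epsilon\,e^{-c\kappa\epsilon^2}.\tag{13}$$

*Proof.* We may assume $\kappa\epsilon^2\ge1$. Define
$$\epsilon_1=\min\{\epsilon,m(\tau_y)\},\qquad\eta=\frac{\epsilon_1}{12(C_1+6)},$$
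$$t^{(j)}=\tau_y+\epsilon+j\eta,\qquad\kappa_j=n_y\Phi(t^{(j)}),\qquad X=\eta^2\kappa_0.$$
By (5), $\kappa_0\ge c\kappa e^{\epsilon/\epsilon_1}\ge c\kappa(\epsilon/\epsilon_1)^3$. Hence
$$X\ge c\,\kappa\epsilon^2\cdot\epsilon/\epsilon_1.\tag{14}$$

Apply Lemma 2 to class $y$ with parameters $(\eta,\kappa_0)$, and to class $-y$ with parameters $(\epsilon/5,n_{-y})$. After discarding probability $Ce^{-c\kappa\epsilon^2}$, on $\{t_y\ge t^{(0)}\}$ we have
$$|k_y-n_y\Phi(t_y)|\le\eta n_y\Phi(t_y),\qquad k_{-y}\ge n_{-y}\Phi(t_{-y})-\epsilon n_{-y}/5.$$

Consider the slice $t_y\in[t^{(j)},t^{(j+1)})$, where $j\ge0$. On it, $k_y\le6\kappa_j$ by (5). Put
$$\Gamma_j=n_yf_1(t^{(j)}-\eta)-M=n_y\int_{\tau_y}^{t^{(j)}-\eta}\Phi(x)\,dx.$$
By (5), $n_y\Phi\ge\kappa_j/3$ on $[t^{(j)}-\epsilon_1,\infty)$. Thus
$$\Gamma_j\ge\epsilon_1\kappa_j/6=2(C_1+6)\eta\kappa_j,\qquad\Gamma_j\ge(j+1)\eta\kappa_0/3.$$
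By Lemma 4, lowering $t_y$ by $\eta$ increases the logarithm of its factor in (7) by at least
$$\eta M+\eta\Gamma_j-C_1\eta^2\kappa_j-C_1\ \ge\ \eta M+6\eta^2\kappa_j+\frac{(j+1)X}6-C_1.\tag{15}$$

*Proof of (12).* Raise $t_{-y}$ by $\eta$ at the same time, so that $r$ is unchanged. By Lemma 3 with $\tau=\tau_{-y}$ and $\beta=\epsilon/5$, this costs at most $\eta M$. The comparison principle bounds the probability of the slice by $e^{C_1-(j+1)X/6}$. Sum over $j$ and use (14).

*Proof of (13).* Cover the range of $\zeta$ on slice $j$ by intervals $[\zeta_0-\eta,\zeta_0]$ with $\zeta_0\le\zeta_1$. The number needed is at most $C(j+1)L/\epsilon_1$, which is at most $C(j+1)XL/\epsilon$ by (14).

On each interval, raise $\zeta$ by $\eta$, which again keeps $r$ unchanged. Since $\zeta_0+\eta/2\le s^2M/d$, Lemma 5 bounds the cost by $\eta M+6\eta^2\kappa_j$. By (15), each cell has probability at most $e^{C_1-(j+1)X/6}$. The total is at most $C(L/\epsilon)e^{-cX}$. ∎

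## D Analysis of the margin

**Lemma 7.** *For $0<\epsilon\le\epsilon_0$,*
$$\mathbb P(r<\bar r-\epsilon)+\mathbb P\big(r>\max\{0,\bar r+\epsilon\}\big)\le Ce^{-c\bar k\epsilon^2}.$$

*Proof.* We use the following form of the CGMT [TOH15, Theorem 3]. Let $Z,g,h$ have independent standard normal entries. Let $\psi$ be continuous and convex–concave on a product of compact convex sets, and define
$$P=\min_\lambda\max_u\{\lambda^TZu+\psi\},\qquad A=\min_\lambda\max_u\{\|u\|g^T\lambda+\|\lambda\|h^Tu+\psi\}.$$
Then $\mathbb P(P<\alpha)\le2\mathbb P(A\le\alpha)$ and $\mathbb P(P>\alpha)\le2\mathbb P(A\ge\alpha)$ for every $\alpha$.

Take $\lambda\in\Lambda$, $\|u\|\le1$ and $\psi=\mu^Tu$. Then $P=r$ and $A=\max\{\phi,0\}$, where
$$\phi=\min_{\lambda\in\Lambda}\Big\{g^T\lambda+\big\|\mu+\|\lambda\|h\big\|\Big\}.$$
Put $x=\epsilon\sqrt{\bar k}$. We may assume that $x$ is large, and (6) gives $x\le\sqrt\Psi\le\sqrt d$. After rescaling $\epsilon$, it suffices to show that $|\phi-\bar r|\le18\epsilon$ with probability $1-Ce^{-cx^2}$. Choose coordinates so that $\mu=se_1$, and write $h=(h_1,h_\perp)$.

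*Lower bound.* Let $\xi'_i=(\bar t_y-\epsilon-g_i)_+$ for $i\in I_y$. Convexity gives $n_+f_1(\bar t_+-z)\ge\bar M-\bar kz$, so
$$\mathbb E\|\xi'\|^2\le\Psi-2\bar M\epsilon+\bar k\epsilon^2\le\Psi-\bar M\epsilon.$$
By (6), $\mathbb E\|\xi'\|\le\sqrt\Psi-x/4$. The variable $Y=\rho h_1+\sqrt{1-\rho^2}\,\|h_\perp\|$ has mean at least $\sqrt\Psi-2$. Both $Y$ and $\|\xi'\|$ are 1-Lipschitz functions of Gaussian vectors. Hence $Y\ge\|\xi'\|$ with probability $1-Ce^{-cx^2}$.

For every $\lambda\in\Lambda$,
$$g^T\lambda\ge\bar t_++\bar t_--2\epsilon-\|\xi'\|\|\lambda\|,\qquad\big\|\mu+\|\lambda\|h\big\|\ge s\rho+\|\lambda\|Y.$$
On the event above, these give $\phi\ge\bar r-2\epsilon$.

*Upper bound.* Let $\xi_i=(\bar t_y-g_i)_+$ and $M_y=\sum_{i\in I_y}\xi_i$, so that $\mathbb EM_y=\bar M$. For $|\alpha|\le1$,
$$\log\mathbb Ee^{\alpha(\xi_i-\mathbb E\xi_i)}\le C\alpha^2\,\mathbb E\xi_i.$$
If $\bar t_y\ge0$, this follows from Gaussian concentration, since $\mathbb E\xi_i\ge\varphi(0)$. If $\bar t_y<0$, the left side is at most $\alpha^2\mathbb E[\xi_i^2e^{\xi_i}]/2$. The ratio $\mathbb E[\xi_i^2e^{\xi_i}]/\mathbb E\xi_i$ is the mean of $ze^z$ under the density proportional to $ze^{\bar t_yz-z^2/2}$ on $z>0$. It increases with $\bar t_y$, so it is bounded.

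Set $\beta^2=\epsilon\bar k/(4\bar M)\le1/4$. By Chernoff's bound and Gaussian concentration, with probability $1-Ce^{-cx^2}$,
$$|M_y-\bar M|\le\beta\bar M,\qquad\big|\|\xi\|-\sqrt\Psi\big|\le x,\qquad|h_1|+\big|\|h_\perp\|-\sqrt d\big|\le x.$$
Choose $\lambda_i=\xi_i/M_y$ for $i\in I_y$. Its norm $\ell$ satisfies $\ell\le4\sqrt\Psi/\bar M\le8/\sqrt{\bar k}$. By the arithmetic–geometric mean inequality and (2),
$$\|\mu+\ell h\|\le\sqrt{s^2+\ell^2d}+\ell x\le\bar\zeta+\frac{\bar M\ell^2}2+\frac\Psi{2\bar M}+\ell x.$$
Also $g^T\lambda=\sum_y(\bar t_y-\|\xi_{I_y}\|^2/M_y)$. Adding the two expressions and completing the square,
$$\phi\le\bar r+\frac{\Psi-\|\xi\|^2}{2\bar M}+\sum_y\frac{\|\xi_{I_y}\|^2(M_y-\bar M)^2}{2\bar MM_y^2}+\ell x.$$
The last three terms are at most $x\sqrt\Psi/\bar M\le2\epsilon$, $\ \ell^2\beta^2\bar M/2\le8\epsilon$ and $8\epsilon$, respectively. ∎

## E Proofs of the main theorems

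### E.1 Proof of Theorem 2

Part (b) follows from Lemma 7 applied with $\epsilon/2$.

For (a), we may assume $\bar k\epsilon^2\ge3$, so that $d\ge3$ by (6). Put $D_y=t_y-\bar t_y$ and $D_0=\zeta-\bar\zeta$. We discard a bounded number of events, each of probability at most $Ce^{-c\bar k\epsilon^2}$. First, by Lemma 7,
$$|D_++D_-+D_0|\le\epsilon.\tag{16}$$

**Step 1: $D_\pm\le3\epsilon$.** Suppose that $D_y=\max\{D_+,D_-\}>3\epsilon$. By (16), either $D_{-y}\le-\epsilon$, or
$$-\epsilon-2D_y\le D_0\le-\epsilon.$$
The first possibility is covered by (12) with $M=\bar M$. The second requires $s>0$, and it is covered by (13) with $\zeta_1=\bar\zeta-\epsilon$ and $L=\epsilon$.

**Step 2: $D_0\le6\epsilon$.** We may assume $s>0$. Step 1 and (5) give $n_+\Phi(t_+)\le e^3\bar k$. By Lemma 2 we may therefore assume
$$k_+\le41\bar k,\qquad k_y\ge n_y\Phi(t_y)-\epsilon n_y/5\quad(y=\pm).$$

Put $\eta=\epsilon/200$ and $\Delta_j=6\epsilon+j\eta$. Consider the slice $D_0\in[\Delta_j,\Delta_{j+1})$. If it is nonempty, then $\zeta\le s$ and (6) give
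$$\Delta_j\le s(1-\rho)\le s\Psi/d=\rho\Psi/\bar M\le4\bar M/\bar k.$$
By (16), some class $y$ has $D_y\le-\Delta_j/4-\epsilon$. Split the slice according to this class.

Raise $t_y$ by $\eta$, using Lemma 3 with $\tau=\bar t_y-\Delta_j/4$ and $\beta=\epsilon/5$. By log-concavity of $f_1$, the cost is at most
$$\eta n_yf_1(\tau)\le\eta\bar Me^{-\bar k\Delta_j/(4\bar M)}\le\eta\bar M-\eta\bar k\Delta_j/8.$$
Lower $\zeta$ by $\eta$, using Lemma 5 with $\zeta_0=\bar\zeta+\Delta_j$. Since $\eta\bar M\le d$ by (6), the gain is at least
$$\eta\bar M(1-2/d)-41\eta^2\bar k\ge\eta\bar M-2-41\eta^2\bar k.$$
The two moves preserve $r$, and the net gain is at least $\eta\bar k\Delta_j/16-2$. Applying the comparison principle and summing over $j$ and $y$ gives probability at most $Ce^{-c\bar k\epsilon^2}$.

**Conclusion.** Steps 1 and 2 and (16) give $D_\pm\ge-10\epsilon$ and $D_0\ge-7\epsilon$. Replace $\epsilon$ by $\epsilon/10$. ∎

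### E.2 Proof of Theorem 1

Write $N=n_+$, which we may assume is large. By (4) and the Gaussian tail bound,
$$\Phi(t)\ge N^{-1/2}\quad\Longrightarrow\quad m(t)\ge\frac1{2+\sqrt{\log N}}.\tag{17}$$

**Case 1: $\bar k\ge\sqrt N$.** Let $D$ be the maximum in Theorem 2(a). That theorem and (17) give
$$\mathbb P(\mathcal E,D>\epsilon_0)\le Ce^{-c\sqrt N/\log N},\qquad\mathbb E[D;\ \mathcal E,\ D\le\epsilon_0]\le C/\sqrt{\bar k}.$$
When $D\le\epsilon_0$, the arguments of $\Phi$ in (1) and (3) differ by at most $4D$, and both are at most $\bar t_++\epsilon_0$. On that half-line, $\varphi\le C\sqrt\Phi\le C\sqrt{\bar k/N}$ by (5). The expected error is therefore at most $C/\sqrt N$.

**Case 2: $\bar k<\sqrt N$.** Here $\overline{\mathcal R}_y\le\Phi(\bar t_+)<N^{-1/2}$, and $\mathcal R_y\le\Phi(t_y)$. It suffices to show that $\max_y\Phi(t_y)\le C/\sqrt N$ on $\mathcal E$, outside an event of probability $C/\sqrt N$.

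If $d\le8\sqrt N$, then $k_y\le8\sqrt N$. Lemma 2 with $\beta=1/2$ and $\kappa=\sqrt N$ gives $n_y\Phi(t_y)\le16\sqrt N$ with the required probability.

Now suppose $d>8\sqrt N$. By (6), $\Psi\le4\bar k\,m(\bar t_+)^2\le4\sqrt N$, so $\rho^2>1/2$. Choose $M_0$ with $N\Phi(\tau_+(M_0))=\sqrt N$. Then $\bar M\le M_0\le\sqrt N$. Set
$$M=3M_0,\qquad\tau_y=\tau_y(M),\qquad\epsilon=\min\{1,m(\tau_+)\}.$$
Monotonicity of $m$ gives $\sqrt N\le N\Phi(\tau_+)\le3\sqrt N$. Also $s=\rho d/\bar M>1$, so
$$s^2M/d\ge3s\rho>2s\ge s+\epsilon.$$

By a union bound and Markov's inequality,
$$\mathbb P\Big(\min_{i\in I_y}z_i^T\mu/s\le\tau_y-N\Big)\le\frac{n_yf_1(\tau_y)}N\le\frac3{\sqrt N}.$$
Outside these two events, $r\ge v^T\mu/s\ge s+\tau_++\tau_--2N$. Hence
$$s-2N-2\max_y(t_y-\tau_y)\le\zeta\le s.$$
Apply (13) with $\zeta_1=s$ and $L=2N$, and use (17). Outside a further event of probability $CN^2e^{-c\sqrt N/\log N}$, both classes satisfy $t_y<\tau_y+\epsilon$. Then (5) gives $\Phi(t_y)\le3e/\sqrt N$. ∎

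## F Proofs for Sections 4.2–4.4

### F.1 Proof of Proposition 1

Fix $n_\pm$ and let $d\to\infty$ with
$$\varsigma^2=1/n_++1/n_-,\qquad s^2=d\varsigma^2,\qquad\theta_+=n_-/(2n).$$
Use the notation of the proof of Lemma 1 with $S$ the whole sample, and write $a=\mu+\varsigma h$.

The range of $B$ is a uniform subspace of fixed dimension, independent of $h$. The projections of $a$ and $\mu$ on it are therefore $O_P(1)$. The singular values of $B$ are of order $\sqrt d$, so the weights tend to $1/n_y$. Thus $\mathcal E$ holds and $S$ is the support with probability tending to one.

We have $r/(\varsigma\sqrt{2d})\to1$ in probability, and
$$\frac r2-\zeta=\frac{\|v\|^2-2\mu^Tv}{2r}=\frac{\varsigma^2(\|h\|^2-d)+O_P(1)}{2r}\ \Rightarrow\ \mathcal N(0,\varsigma^2/4).$$
Since $n_+t_+-n_-t_-$ is an independent $\mathcal N(0,n)$ variable,
$$t_+-\theta_+r=\frac{n_-}n\Big(\frac r2-\zeta\Big)+\frac{n_+t_+-n_-t_-}n\ \Rightarrow\ \mathcal N(0,\sigma^2),$$
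where
$$\sigma^2=\frac{n_-+4n_+}{4nn_+}\in\Big[\frac1{4n_+},\frac1{n_+}\Big].$$
The two arguments in (1) sum to $-\zeta\to-\infty$, so $\mathcal R_-\to0$. Hence $\mathcal R_{\rm bal}\Rightarrow\Phi(\sigma G)/2$. The mean absolute deviation of this limit from any constant is at least $c\sigma$. Take $d$ large. ∎

### F.2 Proof of Proposition 2

Start with the isotropic model in dimension $N/2$. The quantities $\bar t_\pm$, $\bar r$ and $\bar k/N$ depend only on $s$. At $s=0$, equation (2) gives $f_2(\bar t_\pm)=1/4<f_2(0)$, so $\bar r<0$. As $s\to\infty$, we have $\rho\to1$ and $|\bar t_\pm|=O(\sqrt{\log s})$. So $\bar r>0$ at some fixed $s_1$. By Theorem 2(b) and continuity in $s$, for large $N$ there is $s\le s_1$ at which the separability probability is exactly $1/2$.

Append an independent coordinate with class means $\pm\sqrt\sigma$ and standard deviation $\sigma$. Let $\sigma\to0$ with $N$ and the standardized noise fixed. The enlarged sample is eventually separable.

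If the original sample is separable, the SVM converges to the original SVM. Its balanced error is at least the Bayes error $Q(s/2)\ge Q(s_1/2)$.

Otherwise, the origin is almost surely interior to the difference of the original hulls. A unit direction $(u',u_0)$ then has gap at most
$$-c'\|u'\|+2u_0\sqrt\sigma+C'\sigma,$$
where $c',C'>0$ depend on the sample. The last coordinate direction has gap at least $2\sqrt\sigma-C'\sigma$. So the optimal direction has $\|u'\|=O(\sigma)$ and $u_0\to1$. The projected class means are $\pm(1+o(1))\sqrt\sigma$, while the threshold and the noise are $O(\sigma)$. The error tends to zero.

Each alternative has probability $1/2$, which proves the claim for small $\sigma$. ∎

### F.3 Proof of Corollary 1

Evaluate (2) at $M=\alpha\sqrt{dn_+}$ for fixed $\alpha>0$. Then $\tau_+\sim M/n_+\to\infty$, and the first term is $(\alpha^2+o(1))d$. By (4) and $m\le1+2f_1$, the second term is at most $2M(1+2M/n_-)=o(d)$. The third term is $O(\sqrt{dn_+})=o(d)$.

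Hence $\bar M\sim\sqrt{dn_+}$, and
$$\bar t_+\sim\sqrt{d/n_+},\qquad\bar k\sim n_+,\qquad\bar\zeta\to a,\qquad f_1(\bar t_-)\sim\sqrt{dn_+}/n_-.$$
Eventually $\epsilon_0=1$. Since $\log f_1(t)\sim-t^2/2$ as $t\to-\infty$,
$$\bar t_-\ge-(1+o(1))\sqrt{2\log(n_-/n_+)},$$
with asymptotic equality when $d\le d_\star$. Thus $\bar r\to-\infty$ in the first case of the corollary and $\bar r\to+\infty$ in the second. Theorem 2(b) gives the statements on separability.

By (1), $2\mathcal R_{\rm bal}=Q(x)+Q(\zeta-x)$, where $x=\theta_-r-t_-$ ranges over $[-t_-,\zeta+t_+]$. For $\zeta>0$, this function decreases up to $x=\zeta/2$ and increases afterwards. When also $t_+>0$, its minimizer is therefore $\max\{\zeta/2,-t_-\}$. Apply Theorem 2(a). ∎

### F.4 Proof of Corollary 2

Let $\bar k_y=n_y\Phi(\bar t_y)$ and $V=1/\bar k_++1/\bar k_-+s^2/d$. Differentiating (2) with respect to $s^2$ gives $\partial\bar M=-\bar M/(2dV)$. Therefore
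$$|\partial\bar t_y|\le\frac{\bar M}{2d},\qquad\partial\bar r=\frac{\bar M}{2d}.$$
Put $\varsigma^2=1/n_++1/n_-$ and $R=\sqrt{s^2+d\varsigma^2}$. Since $f_2\ge f_1^2$, equation (2) gives $\bar M/d\le1/R$. So $\bar t_\pm$ and $\bar r$ are 1-Lipschitz functions of $R$.

Using $\hat s$ replaces $R$ by $\max\{U,\varsigma\sqrt d\}$, where $U=\|\bar x_+-\bar x_-\|$. We have $\mathbb EU^2=R^2$, and the Gaussian Poincaré inequality gives
$$\mathbb E(U-R)^2=2R(R-\mathbb EU)\le2\,\mathrm{Var}\,U\le2\varsigma^2\le4/n_+.$$
Since $R\ge\varsigma\sqrt d$, truncating $U$ at $\varsigma\sqrt d$ does not increase its distance to $R$. Hence
$$\mathbb E\sup_\delta\max_y\big|\widehat{\mathcal R}_y(\delta)-\overline{\mathcal R}_y(\delta)\big|\le C/\sqrt{n_+}.$$
Together with Theorem 1, this proves the first claim. The second follows because the excess balanced error of $\hat\delta$ is at most $2\sup_\delta\max_y|\widehat{\mathcal R}_y(\delta)-\mathcal R_y(\delta)|$. ∎
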